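\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\ud}[1]{_\mathrm{#1}}
\newcommand{\xlo}{\underline{x}}
\newcommand{\xhi}{\overline{x}}

\begin{document}

\title{A Short Proof of Bounded Regret for Batteries\\ Under Convex Cycle Aging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A battery that provides frequency regulation pays a penalty for ignoring its
instructions and ages by following them. Xu, Shi, Kirschen and Zhang proposed a
threshold policy for this problem and stated an explicit bound on its regret that
does not depend on the duration of operation. This paper gives a short,
self-contained proof of that bound, for constant prices and a continuous, strictly
convex stress function that vanishes at zero depth. A sliding window turns the
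rainflow count into a sum over time steps, and a one-step inequality compares the
policy with any other response. The bound holds against every feasible response
that never discharges more than instructed, which includes all responses considered
in the original proof. Against arbitrary feasible responses it holds exactly when
an explicit condition on the conversion losses is met, as it is for a lossless
battery. Otherwise the regret can grow linearly, so the original unrestricted
statement needs this condition. The bound is attained if the state of charge range
is wide enough.
\end{abstract}

\section{Introduction}

In a pay-for-performance regulation market, a battery receives a power instruction
every few seconds and is charged for any mismatch. Tracking the instruction also has
a price, because cycling wears out the cells and deep cycles do disproportionate
harm. The wear is measured by rainflow counting, which pairs turning points that may
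lie far apart in time. A controller therefore has to act before it knows which cycle
its action will belong to.

Xu, Shi, Kirschen and Zhang~\cite{xu2017} proposed a simple rule: follow the signal,
but keep the highest and lowest state of charge (SoC) within a fixed distance of each
other. Their main theorem says that, for constant prices and a strictly convex stress
function, this rule costs at most a constant more than the offline optimum. A second
theorem gives the constant.

This paper proves both theorems by an elementary argument, for a continuous, strictly
convex stress function that vanishes at zero.
\begin{enumerate}
\item We obtain the explicit constant from three short lemmas. It is valid against
every feasible response that never discharges more than instructed. The proof uses
neither the convexity of the rainflow cost nor any property of an offline optimum.
\item We determine when the bound extends to all feasible responses. It does so if
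and only if condition~\eqref{eq:cond} below holds, which is automatic for a lossless
battery. When the condition fails, the unrestricted statement in~\cite{xu2017} is false.
\end{enumerate}
The main idea is to compare two responses \emph{step by step rather than cycle by
cycle}, and to treat charging and discharging separately.

Section~\ref{sec:lit} reviews earlier proofs and the origin of our tools.
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:policy} states the
policy and the theorems. Section~\ref{sec:examples} presents two worst-case signals,
and Section~\ref{sec:con} concludes. The upper bound is proved in the appendix.

\section{Background and Literature Review}\label{sec:lit}

The argument in~\cite{xu2017} first restricts the offline problem to responses that
do not exceed the instruction. It then takes the cycle depths as decision variables
and argues that each optimal depth is either an unconstrained minimizer or fixed by
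constraints, which are not written out. This step is delicate, because a change in
the response can change which cycles exist. The extended version~\cite{shi2019}
proves that the rainflow cost is convex, by an induction over step functions with
several cases and subcases, and uses that theorem in its proof of the regret bound.
The bound is restated and applied to bidding in~\cite{xu2018}. We know of no other
proof.

Our tools come from the theory of hysteresis. The sliding window is the classical
\emph{play operator}~\cite{kp1989}. Brokate, Dre{\ss}ler and
Krej\v{c}\'{\i}~\cite{bdk1996} expressed rainflow damage as the total variation of the
output of a hysteresis operator, and Lemma~\ref{lem:window} is a one-directional form
of that connection. Resolving a damage function into elementary counts is standard in
fatigue analysis~\cite{rychlik1993}, and piecewise linear stress functions are used
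for batteries in~\cite{xu2018factoring}. The play operator is known to minimize
total, upward and downward variation among the paths that stay close to its input.
Ghomrasni and {\L}ochowski~\cite{gl2013} develop this \emph{laziness principle} and
attribute it to Chernorutskii. Lemma~\ref{lem:compare} is a relative of it, proved
with a potential function in the usual manner of online analysis~\cite{st1985}. The
unimodal shape of the rainflow residue is used in~\cite{xu2017} to count half cycles,
and Lemma~\ref{lem:balance} rests on the same observation.

What we add is the one-step comparison of the threshold policy with an arbitrary
response, the splitting of the cost that yields the exact constant, and
condition~\eqref{eq:cond}. No result from the works above is assumed in the proofs.

\section{Models for Battery and Regulation}\label{sec:model}

We use the model of~\cite{xu2017}, with energy normalized by the capacity $E$. We write
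$z^+=\max\{z,0\}$, $z^-=(-z)^+$, $z\wedge z'=\min\{z,z'\}$ and $\Delta y_n=y_n-y_{n-1}$.
Primes on functions denote right derivatives.

\subsection{Battery Operations}

There are $N$ steps of duration $T$. In step $n$ the battery charges at power $c_n$
and discharges at power $d_n$, with efficiencies $\eta\ud{c},\eta\ud{d}\in(0,1]$. Its
SoC profile $y=(y_0,\dots,y_N)$ starts at a given $y_0=x_0$ and obeys
\begin{equation}\label{eq:soc}
\Delta y_n=\frac{T}{E}\Big(\eta\ud{c}c_n-\frac{d_n}{\eta\ud{d}}\Big).
\end{equation}
A response is \emph{feasible} if $c_n,d_n\in[0,P]$, $c_nd_n=0$ and $y_n\in[\xlo,\xhi]$
for all $n$, where $P>0$ and $0\le\xlo<\xhi\le1$. A feasible response is determined by
its profile, and we identify the two.

\subsection{Cycle Counting via Rainflow}

Reduce a profile to its turning points, endpoints included. The segments between them
are its \emph{legs}, and they alternately rise and fall. If an interior leg is no
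longer than either neighbor, record its length as a \emph{full cycle} and delete its
two endpoints. Repeat for as long as possible. What remains is the \emph{residue}.

Let $V(y)$ list the depths of the full cycles and the lengths of the rising legs of
the residue, with multiplicity. Let $W(y)$ list the full cycles and the falling legs.
These are the charge and discharge half cycles of $y$.

In the residue, if a leg is no longer than its predecessor, then its successor is
strictly shorter, since otherwise the leg would have been extracted. Hence the residue
is \emph{unimodal}: its leg lengths first increase strictly and afterwards never
increase.

\subsection{Battery Degradation Cost}

A full cycle of depth $z$ uses up a fraction $\Phi(z)$ of the battery's life, and a
half cycle uses half as much. Throughout, $\Phi:[0,1]\to[0,\infty)$ is continuous and
strictly convex with $\Phi(0)=0$. In particular it is increasing. With replacement
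price $R>0$ and $f=ER\Phi/2$, the aging cost is
\begin{equation}
J\ud{cyc}(y)=\sum_{V(y)}f+\sum_{W(y)}f,
\end{equation}
where $\sum_{V}f$ stands for $\sum_{z\in V}f(z)$.

\subsection{Market Settlement Model}

The instruction $r_n\in[-P,P]$ is positive when it asks for charging. Consuming less
than instructed costs $\theta\ge0$ per unit of energy, and consuming more costs
$\pi\ge0$:\footnote{This agrees with the verbal definition and the appendix
of~\cite{xu2017}. The displayed penalty there has $\theta$ and $\pi$ interchanged.}
\begin{equation}
J\ud{reg}(y)=T\sum_{n=1}^N\big[\theta(r_n-c_n+d_n)^++\pi(r_n-c_n+d_n)^-\big].
\end{equation}
Let $a_n$ be the SoC increment requested by $r_n$, that is, the value
of~\eqref{eq:soc} at $c_n=r_n^+$, $d_n=r_n^-$. We also put
\begin{equation}
\alpha=E\theta/\eta\ud{c},\qquad \beta=E\pi\eta\ud{d},\qquad
\kappa=E\theta(1/\eta\ud{c}-\eta\ud{d}).
\end{equation}
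One unit of requested charging saves a penalty $\alpha$, and one unit of requested
discharging saves $\beta$.

\subsection{Optimization Problem}

The offline problem is to minimize $J=J\ud{cyc}+J\ud{reg}$ with the whole signal known.
A feasible response is \emph{compliant} if $c_n\le r_n^+$ and $d_n\le r_n^-$ for all
$n$. The theorems of~\cite{xu2017} are stated for the minimum over feasible responses,
while their proof works with compliant ones. The two problems can differ, so we keep
them apart.

\section{The Online Control Policy}\label{sec:policy}

\subsection{Control Policy Formulation}

The net costs of a requested charge half cycle, discharge half cycle and full cycle are
\begin{equation}
J\ud{v}(z)=f(z)-\alpha z,\qquad J\ud{w}(z)=f(z)-\beta z,\qquad J\ud{u}=J\ud{v}+J\ud{w}.
\end{equation}
Let $\hat v$, $\hat w$ and $\hat u$ be their minimizers on $[0,1]$. If $\Phi$ is
differentiable and the minimizers are interior, they are the points where $R\Phi'$
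equals $2\theta/\eta\ud{c}$, $2\pi\eta\ud{d}$ and $\theta/\eta\ud{c}+\pi\eta\ud{d}$,
respectively.\footnote{In~\cite{xu2017} the linear terms are printed with a plus sign,
and the factor $2$ is missing from $\hat v$ and $\hat w$. We follow the definition of
these depths as minimizers given there. The threshold $\hat u$ is unchanged.}

We reserve the letter $x$ for the profile of the policy of~\cite{xu2017}. The policy
maintains the \emph{band}
\begin{equation}\label{eq:band}
B_n=[\xlo,\xhi]\cap\bigcap_{k=0}^{n}[x_k-\hat u,\;x_k+\hat u]
\end{equation}
and takes $x_n$ to be the point of $B_{n-1}$ nearest to $x_{n-1}+a_n$. By induction
$x_n\in B_n$. It follows that $x$ is compliant and that all its half cycles have depth
at most $\hat u$.

\subsection{Optimality Gap to the Offline Problem}

\begin{theorem}\label{thm:1}
Under the assumptions of Section~\ref{sec:model}, there is a constant $\epsilon$,
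independent of $N$, of the signal and of $x_0\in[\xlo,\xhi]$, such that
\begin{equation}\label{eq:gap}
J(x)-J(y)\le\epsilon
\end{equation}
holds
\begin{enumerate}
\item[(a)] for every feasible $y$ with $d_n\le r_n^-$ for all $n$, and in particular
for every compliant $y$;
\item[(b)] for every feasible $y$, provided that
\begin{equation}\label{eq:cond}
\theta(1/\eta\ud{c}-\eta\ud{d})\le R\,\Phi'(0).
\end{equation}
\end{enumerate}
If \eqref{eq:cond} fails, the gap to the best feasible response can grow linearly in $N$.
\end{theorem}

\begin{theorem}\label{thm:2}
Let $G\ud{v}=J\ud{v}(\hat u)-J\ud{v}(\hat v)$ and $G\ud{w}=J\ud{w}(\hat u)-J\ud{w}(\hat w)$.
In both (a) and (b) of Theorem~\ref{thm:1} one can take
\begin{equation}\label{eq:eps}
\epsilon=\begin{cases}
2G\ud{v}+G\ud{w} & \text{if } \pi\eta\ud{d}>\theta/\eta\ud{c},\\
0 & \text{if } \pi\eta\ud{d}=\theta/\eta\ud{c},\\
G\ud{v}+2G\ud{w} & \text{if } \pi\eta\ud{d}<\theta/\eta\ud{c}.
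\end{cases}
\end{equation}
If $\xhi-\xlo\ge\hat u+|\hat v-\hat w|$, this value is attained for some $x_0$, some
signal and some compliant $y$.
\end{theorem}

Formula~\eqref{eq:eps} is the constant of~\cite{xu2017}. Its proof, given in the
appendix, runs as follows. Suppose first that only charge half cycles wear the battery,
that each costs $(z-h)^+$ for some $h\le\hat u$, and that only deficient consumption is
penalized, at unit rate. The aging cost is then the upward travel of a window of length
$h$ that the SoC drags along. The policy's window lies inside its band, so the policy
refuses an instruction only when it is at the corresponding end of the window. This
makes it exactly optimal, and the same is true for discharging. The real cost is a
nonnegative combination of such costs plus a remainder. Because charge and discharge
half cycles pair off, the remainder contributes at most $\epsilon$ to the gap.

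\section{Worst-Case Examples}\label{sec:examples}

\subsection{A Signal That Attains the Bound}

If $\alpha=\beta$, take $y=x$. Now let $\alpha>\beta$, so that
$\hat w\le\hat u\le\hat v$; the case $\alpha<\beta$ is the mirror image. Start at
$x_0=\xlo+\hat u$, and let the signal request a discharge, a charge and a discharge,
each of total size at least $\hat v$. The policy moves down, up and down by $\hat u$.
A compliant response can instead move down by $\hat w$, up by $\hat v$ and down by
$\hat w$. It stays between $\xlo$ and $\xlo+\hat u+\hat v-\hat w\le\xhi$. Relative to
idling, the two costs are $J\ud{v}(\hat u)+2J\ud{w}(\hat u)$ and
$J\ud{v}(\hat v)+2J\ud{w}(\hat w)$. Their difference is $G\ud{v}+2G\ud{w}$, which proves
the last sentence of Theorem~\ref{thm:2}.

\subsection{A Signal With Unbounded Regret}

Suppose that \eqref{eq:cond} fails, that is, $\kappa>ER\Phi'(0)$. Choose
$0<\delta\le\min\{\xhi-\xlo,\,T\eta\ud{c}P/E\}$ so small that
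$\kappa\delta>ER\Phi(\delta)$. Let $x_0=\xhi$, $N=2k$ and $r_n=P$ for all $n$. The
battery is full, so the policy idles. Let $y$ alternately discharge and recharge by
$\delta$. This response is feasible. Compared with idling, each pair of steps adds
$E\theta\eta\ud{d}\delta$ to the penalty, removes $E\theta\delta/\eta\ud{c}$ from it,
and causes aging $ER\Phi(\delta)$. Hence
\begin{equation}
J(x)-J(y)=k\big(\kappa\delta-ER\Phi(\delta)\big),
\end{equation}
which proves the last sentence of Theorem~\ref{thm:1}. The response $y$ absorbs energy
by wasting it in conversion losses. The example applies to every lossy battery with
$\theta>0$ and $\Phi'(0)=0$, including the lossy test cases of~\cite{xu2017}, where
$\Phi(z)$ is proportional to $z^{2.03}$.

\section{Conclusion}\label{sec:con}

For constant prices and strictly convex cycle aging, the regret bound of the threshold
policy follows from a sliding window, a one-step inequality and a pairing of half
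cycles. The bound always holds against compliant responses. It holds against all
feasible responses precisely when wasting energy in very shallow cycles does not pay,
which is condition~\eqref{eq:cond}.

\appendix

\subsection{Model Reformulation}

From now on, a profile is any sequence in $[\xlo,\xhi]$ that starts at $x_0$. Its
mismatch in step $n$ is $m_n(y)=a_n-\Delta y_n$. Put $M^\pm(y)=\sum_n m_n(y)^\pm$ and
\begin{equation}
C(y)=\sum_{V(y)}f+\alpha M^+(y)+\sum_{W(y)}f+\beta M^-(y).
\end{equation}
A unit of SoC corresponds to grid energy $E/\eta\ud{c}$ when charging and to the
smaller or equal amount $E\eta\ud{d}$ when discharging. So if $m_n<0$, the penalty in
step $n$ is at least $\beta m_n^-$, with equality when $\Delta y_n\le0$. If $m_n\ge0$,
it equals $\alpha m_n-\kappa o_n$, where
\begin{equation}
o_n=(a_n\wedge0-\Delta y_n)^+
\end{equation}
is the discharge in excess of the instruction. Write $O(y)=\sum_n o_n$. Since $x$ is
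compliant, we have, for every feasible $y$,
\begin{equation}\label{eq:JC}
J(x)=C(x),\qquad J(y)\ge C(y)-\kappa\,O(y).
\end{equation}
In case (a) of Theorem~\ref{thm:1} we have $O(y)=0$, so it is enough to show that
$C(x)-C(y)\le\epsilon$.

Reflecting the SoC axis and the increments $a_n$ exchanges $V$ with $W$ and $M^+$ with
$M^-$, and it commutes with the policy. Statements about charging therefore carry over
to discharging.

\subsection{Proof for Theorems~\ref{thm:1} and~\ref{thm:2} in Case (a)}

We use three lemmas. The first serves only to prove the second.

\begin{lemma}\label{lem:window}
Let $y$ be a profile and $h\ge0$. Put $b_0=(y_0+h)\wedge\xhi$, and let $b_n$ be the
point of $[y_n,y_n+h]$ nearest to $b_{n-1}$. Then
\begin{equation}\label{eq:window}
\sum_{n=1}^N(\Delta b_n)^+=\sum_{z\in V(y)}(z-h)^+.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $\phi$ be convex and nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and with
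constant slope $\lambda$ on $[\hat u,\infty)$. Among all profiles, $y=x$ minimizes each of
\begin{equation}
\sum_{V(y)}\phi+\lambda M^+(y)\qquad\text{and}\qquad\sum_{W(y)}\phi+\lambda M^-(y).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:balance}
Let $q\ge0$ be nondecreasing. Let $v^*$ and $w^*$ be the lengths of the longest rising
and falling legs in the residue of $y$, or $0$ if there is no such leg. Then
\begin{equation}
-q(w^*)\le\sum_{V(y)}q-\sum_{W(y)}q\le q(v^*).
\end{equation}
\end{lemma}

By symmetry assume $\alpha\ge\beta$, so that $\hat w\le\hat u\le\hat v$. Define
\begin{equation}
\phi\ud{w}(z)=\beta z+J\ud{w}(z\wedge\hat w),\qquad
\phi\ud{v}(z)=\alpha z+J\ud{u}(z\wedge\hat u)-J\ud{w}(z\wedge\hat w).
\end{equation}
Their slopes are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $z<\hat w$ & $\hat w\le z<\hat u$ & $z\ge\hat u$\\
\hline
$\phi\ud{w}'$ & $f'\in[0,\beta]$ & $\beta$ & $\beta$\\
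$\phi\ud{v}'$ & $f'\in[0,\beta]$ & $2f'-\beta\in[\beta,\alpha]$ & $\alpha$\\
\hline
\end{tabular}
\end{center}
So Lemma~\ref{lem:compare} applies to $\phi\ud{w}$ with $\lambda=\beta$ and to
$\phi\ud{v}$ with $\lambda=\alpha$. The functions
\begin{equation}
q(z)=J\ud{w}(z)-J\ud{w}(z\wedge\hat w),\qquad \psi(z)=J\ud{u}(z)-J\ud{u}(z\wedge\hat u)
\end{equation}
are nonnegative and nondecreasing on $[0,1]$. Moreover $q(\hat u)=G\ud{w}$, and
$\psi=0$ on $[0,\hat u]$. Since $f=\phi\ud{w}+q=\phi\ud{v}+\psi-q$, the cost splits as
\begin{equation}\label{eq:split}
C(y)=\Big[\sum_{V(y)}\phi\ud{v}+\alpha M^+(y)\Big]
+\Big[\sum_{W(y)}\phi\ud{w}+\beta M^-(y)\Big]+Q(y),
\end{equation}
where
\begin{equation}
Q(y)=\sum_{V(y)}\psi-\sum_{V(y)}q+\sum_{W(y)}q.
\end{equation}
By Lemma~\ref{lem:compare}, $x$ minimizes both brackets. Hence
$C(x)-C(y)\le Q(x)-Q(y)$.

All depths of $x$ are at most $\hat u$, so Lemma~\ref{lem:balance} gives
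$Q(x)\le q(\hat u)=G\ud{w}$. For $y$ it gives $Q(y)\ge\psi(v^*)-q(v^*)$. If
$v^*\le\hat u$, this is at least $-G\ud{w}$. If $v^*>\hat u$, it equals
$J\ud{v}(v^*)-J\ud{v}(\hat u)-G\ud{w}$, which is at least $-G\ud{v}-G\ud{w}$. In both cases
\begin{equation}
C(x)-C(y)\le G\ud{v}+2G\ud{w}.
\end{equation}
When $\alpha=\beta$ the three minimizers coincide and the right side is zero.
\hfill$\square$

\medskip
\noindent\emph{Proof for Lemma~\ref{lem:window}:}
Call $[b_n-h,b_n]$ the \emph{window}. It contains $y_n$ and moves only when pushed. A
rise of the profile to $s$ replaces its top $b$ by $\max\{b,s\}$, and a fall to $s$
replaces $b$ by $\min\{b,s+h\}$. Thus only the turning points matter. We need one fact:
\begin{quote}
$(*)$ On a leg of length $z$ that follows a leg of length at least $z$, the window
travels $(z-h)^+$.
\end{quote}
Indeed, if the window moved on the earlier leg, the profile turns at one end of the
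window and must cross it before pushing. If it did not move, it contains the earlier
leg and hence the later one, so $z\le h$ and it stays put.

Suppose a full cycle of depth $z$ is extracted from consecutive turning points
$s_1,\dots,s_4$. Say $s_1\le s_3<s_2\le s_4$; the other orientation is the mirror
image. Let $b$ be the top at $s_1$. Since $b\le s_1+h\le s_3+h$, the top at $s_3$, which
is $\min\{\max\{b,s_2\},s_3+h\}$, lies between $b$ and $\max\{b,s_4\}$. The top at
$s_4$ is therefore $\max\{b,s_4\}$, just as after a single leg from $s_1$ to $s_4$. By
$(*)$ the detour adds $(z-h)^+$ to the downward travel. The net displacement is
unchanged, so it adds the same amount to the upward travel. Hence the extraction lowers
both sides of~\eqref{eq:window} by $(z-h)^+$, and we may assume that $y$ is a residue.

Consider a rising leg from $s$ to $s+z$ in the residue. If it follows a leg at least as
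long, apply $(*)$. Otherwise, by unimodality, the leg lengths increase up to this one,
so $s$ is the lowest value so far. Since $b_n\ge\min\{b_{n-1},y_n+h\}$ for all $n$, the
top $b$ at $s$ satisfies $\min\{\xhi,s+h\}\le b\le s+h$. As $s+z\le\xhi$, the travel
$(s+z-b)^+$ again equals $(z-h)^+$. \hfill$\square$

\medskip
\noindent\emph{Proof for Lemma~\ref{lem:compare}:}
By symmetry it suffices to treat the first cost. Fix $y$. Interpolate $\phi$ linearly
between the nodes $0$, $\hat u$ and the depths below $\hat u$ in $V(x)$ and $V(y)$.
This changes neither profile's cost, and it replaces $\phi$ by
\begin{equation}\label{eq:hinge}
\sum_j\lambda_j(z-h_j)^+,\qquad 0\le h_j\le\hat u,\quad\lambda_j\ge0,\quad
\sum_j\lambda_j=\lambda.
\end{equation}
So we may assume $\phi(z)=(z-h)^+$ and $\lambda=1$, with $h\le\hat u$. No depth exceeds
$\xhi-\xlo$, so we may also assume $h\le\xhi-\xlo$.

Let $b_n$ and $\tilde b_n$ be the window tops of Lemma~\ref{lem:window} for $x$ and $y$.
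The window $I_n=[b_n-h,b_n]$ of $x$ lies in the band $B_n$. To see this, note that $I_n$
contains $x_n$ and has length at most $\hat u$, so it lies in $[x_n-\hat u,x_n+\hat u]$.
Further, $I_0\subseteq[\xlo,\xhi]$, and for $n\ge1$ the window $I_n$ lies in the convex
hull of $I_{n-1}\cup\{x_n\}$, which is contained in $B_{n-1}$ by induction.

Put $p_n=(\tilde b_n-y_n)-(b_n-x_n)$. Then $p_0=0$ and
\begin{equation}\label{eq:step}
p_n+\Delta b_n+m_n(x)=p_{n-1}+\Delta\tilde b_n+m_n(y).
\end{equation}
No two of the three terms on the left have opposite signs. Indeed, compare the target
$x_{n-1}+a_n$ with $I_{n-1}\subseteq B_{n-1}$.
\begin{itemize}
\item If the target is in $I_{n-1}$, then $\Delta b_n=m_n(x)=0$.
\item If it is above $I_{n-1}$, then $b_{n-1}\le x_n\le x_{n-1}+a_n$. So $b_n=x_n$, and
all three terms are nonnegative.
\item If it is below $I_{n-1}$, then $x_{n-1}+a_n\le x_n\le b_{n-1}-h$. So $b_n=x_n+h$,
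and all three terms are nonpositive.
\end{itemize}
The positive part is thus additive on the left of~\eqref{eq:step}, and it is always
subadditive. Therefore
\begin{equation}
p_n^++(\Delta b_n)^++m_n(x)^+\le p_{n-1}^++(\Delta\tilde b_n)^++m_n(y)^+.
\end{equation}
Sum over $n$, drop $p_N^+\ge0$, and apply Lemma~\ref{lem:window}. \hfill$\square$

\medskip
\noindent\emph{Proof for Lemma~\ref{lem:balance}:}
Full cycles cancel in the difference. In the residue, set aside one longest rising leg,
if there is one. Match every other rising leg with the adjacent falling leg on the side
of the one set aside. These falling legs are distinct. By unimodality, each is at least
as long as its partner, because it lies between its partner and a leg that is at least
as long. This gives the upper bound, and the lower bound follows by symmetry.
\hfill$\square$

\subsection{Proof for Theorems~\ref{thm:1} and~\ref{thm:2} in Case (b)}

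We keep some slack that was discarded above. In~\eqref{eq:hinge} the weight of $h=0$ is
the first slope of the interpolant, which is at least $\phi'(0)$. For $h=0$ the window
top is the profile itself, so the two costs in Lemma~\ref{lem:compare} are
\begin{equation}
\sum_n\big[(\Delta y_n)^\pm+(a_n-\Delta y_n)^\pm\big].
\end{equation}
For the compliant profile $x$, the $n$th term equals $a_n^\pm$. For any $y$ it is at
least $a_n^\pm+o_n$: this is subadditivity if $o_n=0$, and it is an equality if
$\Delta y_n<a_n\wedge0$. So in both parts of Lemma~\ref{lem:compare}, the cost of $y$
exceeds that of $x$ by at least $\phi'(0)\,O(y)$. Using this in~\eqref{eq:split}, or in
its mirror image if $\alpha<\beta$, gives
\begin{equation}
C(x)-C(y)\le\epsilon-\gamma\,O(y),\qquad \gamma=(\phi\ud{v}+\phi\ud{w})'(0).
\end{equation}
Now $(\phi\ud{v}+\phi\ud{w})(z)=(\alpha+\beta)z+J\ud{u}(z\wedge\hat u)$. Hence
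$\gamma=ER\Phi'(0)$ if $\hat u>0$, and $\gamma=\alpha+\beta$ if $\hat u=0$. We always have
$\kappa\le\alpha$, and \eqref{eq:cond} says that $\kappa\le ER\Phi'(0)$. So
$\kappa\le\gamma$, and \eqref{eq:JC} yields $J(x)-J(y)\le\epsilon$. \hfill$\square$

\end{document}
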